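# When Hindsight Is Worth a Gradient: Tight Bounds for Goal Relabeling in the ReenGAGE Rotation Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

ReenGAGE (Levine and Feizi 2023) trains a goal-conditioned critic to match the goal-gradient of its Bellman target. Its theoretical support comes from environments with an unknown $d\times d$ orthogonal matrix, where it needs $O(d)$ transitions and DDPG needs order $d^2$. Levine and Feizi state that hindsight experience replay (HER) cannot close this gap when episodes have constant length. We show that it can, and we determine how much of the gap survives each rule that selects goals by time index within an episode.

We assume constant episode length, uniformly random exploration, and uniformly random initial states of norm $\sigma$. For $\varepsilon\le1/2$, the number of transitions needed for every minimizer of the DDPG loss to be $\varepsilon$-optimal is $\Theta(\min\{d^2,\ d+\rho d/\varepsilon\})$, where $\rho\in[0,\infty]$ is an explicit function of the rule and $\sigma$. HER's *episode* rule, with at least two steps and two goals per transition, has $\rho=0$ and matches ReenGAGE. The *final* and *future* rules have $\rho=\Theta(\sigma^2)$. For *final*, we also find the leading constant of the learning curve between $d$ and $d^2$ transitions. The lower bounds construct inaccurate orthogonal matrices that exactly satisfy up to order $d^2$ Bellman equations.

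## 1 Introduction

An off-policy agent can extract more from a transition in two ways. It can replay the transition with other goals, as in HER (Andrychowicz et al. 2017). It can also differentiate the Bellman target with respect to the goal, as in ReenGAGE.

Levine and Feizi separate ReenGAGE from DDPG by counting equations. An orthogonal matrix has about $d^2/2$ degrees of freedom, a Bellman residual gives one equation, and its goal-gradient gives $d$. They infer that DDPG+HER, their main experimental baseline, also needs order $d^2$ transitions when episodes have constant length.

Hindsight goals depend on the unknown matrix, however, so their equations are not generic. We work out what these equations determine. Our contributions are:

1. **A counterexample to the claim about HER.** In these environments, the ReenGAGE penalty is a multiple of the difference of two ordinary hindsight residuals (Proposition 1).
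2. **Matching upper and lower bounds** for every rule that selects goals by time index within an episode (Propositions 2 and 3).
3. **A sharp learning curve.** For the *final* rule, fixed $\sigma>0$, and $d\ll m\ll d^2$ transitions, the worst minimizer has error $(1+o(1))\sigma^2d/m$ (Proposition 4).

Items 2 and 3 assume constant episode length $H$ and the uniform sampling model of Section 2. In that model, the following numbers of transitions are needed for every loss minimizer to have error at most $\varepsilon\in[0,1/2]$.

| Method | Transitions |
|---|---|
| ReenGAGE | $\Theta(d)$ |
| DDPG+HER, *episode* ($H\ge2$, at least two goals per transition) | $\Theta(d)$, even for $\varepsilon=0$ |
| DDPG+HER, *final* or *future* | $\Theta(\min\{d^2,\ d+\sigma^2d/\varepsilon\})$ |
| DDPG with no relabeling, or with past goals only | $\Theta(d^2)$, even for $\varepsilon=1/2$ |

In particular, for fixed $\sigma$ and $\varepsilon>0$, the advantage of ReenGAGE over *future* relabeling stays bounded as $d$ grows.

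## 2 Preliminaries and Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm. Let $\operatorname{sym}M=(M+M^T)/2$ and $\operatorname{skew}M=(M-M^T)/2$.

The dense reward class of Levine and Feizi is as follows:

- States, goals and actions lie in $\mathbb R^d$, with $|a|\le1$. The discount is $\gamma\in(0,1)$.
- The next state is $s'=s+Ua$ for an unknown orthogonal $U$. The reward is $g^Ts'$.
- A hypothesis is an orthogonal matrix $\tilde U$, with critic and policy
$$Q_{\tilde U}(s,a,g)=\frac{g^T(s+\tilde Ua)}{1-\gamma}+\frac{\gamma|g|}{(1-\gamma)^2},\qquad \pi_{\tilde U}(g)=\frac{\tilde U^Tg}{|g|}.$$

As they compute, the Bellman residual of a tuple $(s,a,s',g)$ does not depend on the target parameter. It equals
$$\delta(g)=\frac{g^T(\tilde U-U)a}{1-\gamma}.\tag{1}$$
The DDPG loss averages $\delta(g)^2$ over the replay buffer. ReenGAGE adds a positive multiple of $|\nabla_g\delta|^2$. Both losses vanish at $U$, so their minimizers are their zeros.

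For a unit goal $g$, the policy $\pi_{\tilde U}$ loses $(1-g^TU\tilde U^Tg)/(1-\gamma)^2$ in discounted return. Averaging over $g$ and normalizing gives
$$\operatorname{err}(\tilde U)=1-\frac{\operatorname{tr}(U^T\tilde U)}d=\frac{|\tilde U-U|^2}{2d}.$$
A random orthogonal matrix has expected error $1$.

We use the following sampling model:

- There are $n$ independent episodes of fixed length $H$.
- The initial state $s_0$ is uniform on the sphere of radius $\sigma\ge0$.
- The actions $a_1,\dots,a_H$ and the original goal are uniform on the unit sphere. All these draws are independent, and $s_t=s_{t-1}+Ua_t$.
- Every transition is stored with the original goal.
- Each episode has a **pattern** $P\subseteq\{1,\dots,H\}\times\{0,\dots,H\}$. For each $(t,j)\in P$, the transition $(s_{t-1},a_t,s_t)$ is also stored with goal $s_j$.
- A **rule** is a distribution over patterns. Patterns are drawn independently of each other and of the data.

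The *final* rule gives each transition the goal $s_H$. The *future* rule gives transition $t$ a fixed number $k\ge1$ of uniform draws from $s_t,\dots,s_H$. The *episode* rule draws from $s_1,\dots,s_H$ instead.

We ask when *every* minimizer has error at most $\varepsilon$. At $\varepsilon=0$, this is the identification criterion of Levine and Feizi.

The ReenGAGE minimizers are the matrices that agree with $U$ on all observed actions, so $d$ transitions suffice almost surely. Conversely, suppose $nH\le d/2$. Let $W$ equal $I$ on the span of the actions and $-I$ on its orthogonal complement. Then $UW$ reproduces all the data and has error at least $1$. We call this the *reflection example*.

## 3 Connection between Hindsight and Gradients

**Proposition 1.** *For every transition $(s,a,s')$ and every orthogonal $\tilde U$,*
$$\delta(s)-\delta(s')=\frac{1-\gamma}{2}\,|\nabla_g\delta|^2 .$$
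*Hence, if each transition is stored with the goals $s$ and $s'$, DDPG and ReenGAGE have the same minimizers.*

Indeed, $s-s'=-Ua$, and $|\tilde Ua|=|Ua|$ gives $-(Ua)^T(\tilde Ua-Ua)=|\tilde Ua-Ua|^2/2$.

Thus $2d$ buffer tuples can identify $U$ even when the states and actions are in general position. The $d^2$ count of Levine and Feizi needs a general position assumption on the *goals* as well, and HER can violate it.

The *final* and *future* rules never use $s$ as a goal. To treat them, we measure how close a pattern comes to giving an identity of this kind. Let $q=H+2$, let $e_0,\dots,e_{H+1}$ be the standard basis of $\mathbb R^q$, and put
$$v_j=\sigma e_0+e_1+\dots+e_j,\qquad L_P=\operatorname{span}\{v_je_t^T:(t,j)\in P\}.$$
Here $v_j$ represents the state $s_j$, and $e_t$ represents the action $a_t$. Define the **asymmetry**
$$\rho(P)=\min\{|\operatorname{skew}M|^2:\ M\in L_P,\ \operatorname{tr}M=1\},$$
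with $\min\emptyset=\infty$. The asymmetry $\rho$ of a rule is the minimum of $\rho(P)$ over its support. It does not depend on $d$.

A graph determines when $\rho(P)$ vanishes. Its vertices are the subsets of $\{0,\dots,H\}$ of size one or two. Each $(t,j)\in P$ gives an edge between $\{j,t-1\}$ and $\{j,t\}$.

**Proposition 2.**

1. *$\rho(P)=\infty$ if and only if $j<t$ for all $(t,j)\in P$.*
2. *For $\sigma>0$, $\rho(P)=0$ if and only if a path joins two different singletons.*
3. *If $j\ge t$ for all $(t,j)\in P$, then $\rho(P)\ge\sigma^2/(2H)$. Equality holds if $P$ also contains every pair $(t,H)$.*

Proposition 1 corresponds to the shortest such path, $\{t-1\},\{t-1,t\},\{t\}$. For $H,k\ge2$, the *episode* rule selects both $(2,1)$ and $(2,2)$ with positive probability. Then $e_2e_2^T\in L_P$, so $\rho=0$. By part 3, *final* and *future* both have $\rho=\sigma^2/(2H)$.

## 4 Theoretical Properties

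### 4.1 Learning Efficiency in the Dense Reward Case

We use the conventions $0/0=0$ and $\rho/0=\infty$ for $\rho>0$.

**Proposition 3 (main result).** *Fix $H$ and a rule. There are constants $c,C>0$, depending only on these, such that the following holds in the model of Section 2. Let $d\ge C$, $\sigma\ge0$ and $\varepsilon\in[0,1/2]$, let $U$ be any orthogonal matrix, and set*
$$n^*=\min\{d^2,\ d+\rho d/\varepsilon\}.$$

- *(a) If $n\ge Cn^*$, then with probability at least $0.9$ every minimizer of the DDPG loss has error at most $\varepsilon$.*
- *(b) If $n\le cn^*$, then with probability at least $0.9$ some minimizer has error greater than $\varepsilon$.*

The advantage of ReenGAGE is therefore a factor $\Theta(\min\{d,1+\rho/\varepsilon\})$. For *final* and *future* with $\sigma>0$, the claim of Levine and Feizi is correct for exact identification, but the gap is bounded at any fixed $\sigma$ and $\varepsilon>0$. Without relabeling, part (b) strengthens their lower bound from exact identification to error $1/2$.

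Between $d$ and $d^2$, we can also identify the constant.

**Proposition 4.** *Fix $H$ and $\sigma>0$. Suppose every pattern contains all pairs $(t,H)$ and only pairs with $j\ge t$. If $d\to\infty$, $n/d\to\infty$ and $n/d^2\to0$, then the largest error of a DDPG minimizer is*
$$(1+o(1))\,\frac{\sigma^2d}{nH}\quad\text{in probability}.$$

So once the final goal is stored, adding all other future goals does not change the leading term.

The main ingredient of the lower bound is an exact fitting theorem on the orthogonal group. For a tuple $Z=(Z_1,\dots,Z_n)$ of $q\times q$ matrices, define the norm
$$\nu(Z)=\max\Big\{\max_i|Z_i|,\ \Big(\frac1d\sum_i|Z_i|^2\Big)^{1/2}\Big\}.$$

**Proposition 5.** *Fix $q$. There is $c>0$ such that the following holds for large $d$ and $n\le cd^2$. Let $X_1,\dots,X_n$ be $d\times q$ matrices whose columns are independent uniform unit vectors. With probability at least $0.9$, for every $\beta\in(0,1]$ and every tuple $Y$ of skew matrices with $\nu(Y)\le c$, there is an orthogonal $W$ with*
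$$X_i^T(W-I)X_i=\sqrt\beta\,Y_i-\beta I\quad\text{for all }i,\qquad \operatorname{tr}(I-W)=4\lfloor d/4\rfloor\beta .$$

The appendix proves Propositions 2–5.

### 4.2 Sparse Reward Case

The second class of Levine and Feizi has states $(s^1;s^2)$ and reward $g^Ts^1$. A state with $s^1\ne0$ moves to $(0;s^1+Ua)$, and a state $(0;s^2)$ moves to $(s^2;0)$. Take episodes of $2H$ steps from $(s_0;0)$, with $\sigma>0$, and use $s^1$ as the achieved goal.

By their calculation, odd steps have zero reward and residual $\gamma g^T(\tilde U-U)a/(1-\gamma^2)$. Even steps impose no constraint on $\tilde U$. The achieved goals are $0$, which gives zero residual, and the states of the dense walk driven by the odd actions.

Each rule therefore induces a dense rule with the same minimizers, and Propositions 3 and 4 apply to the induced rule. The three HER rules keep the asymmetries computed above.

## 5 Related Works

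The environments, the hypothesis class, the residual formulas and the $O(d)$ bound for ReenGAGE are due to Levine and Feizi (2023). Gradient matching appears earlier in Zagoruyko and Komodakis (2017) and Czarnecki et al. (2017). Andrychowicz et al. (2017) introduced the three relabeling rules and compared them experimentally. Blier and Ollivier (2021) study the bias of HER under stochastic transitions. Our environments are deterministic, and our question is whether the loss has inaccurate minimizers. We know of no earlier matching bounds for these rules on this class.

Chandrasekaran et al. (2012) recover an orthogonal matrix from order $d^2$ Gaussian measurements that are independent of it. Our faster rates come from the dependence between the measurements and $U$. The certificate in our upper bound is a perturbed form of the optimality condition for the Procrustes problem (Schönemann 1966). It also resembles the stress matrices of Connelly (1982).

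Proposition 5 is related to fitting an ellipsoid through order $d^2$ random points (Bandeira et al. 2023). The sharp threshold for that problem is now known (Misiakiewicz and Wen 2026; de la Cerda et al. 2026; Koehler and Sohn 2026). Those results produce a positive semidefinite matrix. We need an orthogonal matrix at a prescribed distance from $I$, and this constraint is not convex.

Lemma 4 below follows the approach of Litvak et al. (2005), who show that a random convex body contains the intersection of a cube and a ball. Passing from the linearized problem to the nonlinear one follows the idea of Graves (1950).

## 6 Limitations and Conclusion

Our constants depend on $H$ and the rule, and exploration is uniform. We do not treat goals taken from other episodes or selected by inspecting the data. The results describe the set of loss minimizers, not which minimizer gradient descent selects.

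Orthogonality is essential to the upper bounds. Fewer than $d^2$ equations of the form (1) cannot identify a matrix within an open subset of $\mathbb R^{d\times d}$. Our results also do not contradict the gains reported for ReenGAGE with neural critics.

Within these limits, the comparison between ReenGAGE and hindsight relabeling on the two original environment classes is settled up to constants. The advantage ranges from a constant to a factor $d$, according to the ratio $\rho/\varepsilon$.

# Appendix: Proofs

## A.1 Problem Setting

Constants $c,C$ may change from line to line. They depend only on $H$ (or $q$) and the rule, except in A.7, where they may also depend on $\sigma$. "With high probability" means with probability $1-o(1)$ as $d\to\infty$.

We use Bernstein's inequality, Kakutani's fixed point theorem, and the following standard facts (Ledoux and Talagrand 1991; Vershynin 2018).

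- **(F1)** A centered $1$-Lipschitz function of a uniform unit vector in $\mathbb R^d$ has subgaussian norm $O(d^{-1/2})$. An $L$-Lipschitz function of independent $N(0,1/d)$ variables exceeds its mean by $t$ with probability at most $e^{-dt^2/(2L^2)}$.
- **(F2)** For $\xi\le1$, any subset of the unit ball of a $p$-dimensional normed space contains a $\xi$-net of itself of size at most $(3/\xi)^p$.
- **(F3)** If $G$ has $r$ rows and independent $N(0,1/d)$ entries, then $\mathbb E\|GA\|\le C(|A|+\sqrt r\|A\|)/\sqrt d$ for fixed $A$ (Chevet's inequality).
- **(F4)** The $L^2$ norm of any seminorm of a centered Gaussian vector is at most an absolute constant times its mean.

For episode $i$ with original goal $g$, form the $d\times q$ matrix
$$X_i=[\,U^Ts_0/\sigma,\ a_1,\dots,a_H,\ U^Tg\,].$$
If $\sigma=0$, use an independent uniform unit vector as column $0$. All columns are independent uniform unit vectors, and $U^Ts_j=X_iv_j$. Define
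$$\mathcal A(E)=(X_i^TEX_i)_{i\le n},\qquad W=U^T\tilde U,\qquad D=W-I .$$
By (1), $\tilde U$ minimizes the DDPG loss exactly when, for every episode $i$ with pattern $P_i$,
$$\langle X_i^TDX_i,M\rangle=0\ \ (M\in L_{P_i}),\qquad (X_i^TDX_i)_{H+1,t}=0\ \ (1\le t\le H).\tag{2}$$
Its error is $-\operatorname{tr}(D)/d=|D|^2/(2d)$.

## A.2 Proposition 2 (Asymmetry)

Call a skew matrix $Y$ a *solution for $P$* if $\langle Y,M\rangle=\operatorname{tr}M$ for all $M\in L_P$. Equivalently, $v_j^TYe_t=\mathbf 1_{j\ge t}$ for all $(t,j)\in P$.

**Lemma 1.**

1. *Every solution satisfies $\rho(P)\ge1/|Y|^2$. If $\rho(P)>0$, there is a solution with $|Y|^2=1/\rho(P)$ whose last row is zero.*
2. *If $\rho(P)<\infty$, there is $M\in L_P$ with $\operatorname{tr}M=1$, $|\operatorname{skew}M|^2\le C\rho(P)$ and $|M|^2\le C(1+\rho(P))$. The constant does not depend on $\sigma$.*

*Proof.* (1) The inequality is Cauchy–Schwarz. If $\rho(P)=\infty$, take $Y=0$. Otherwise let $M^*$ attain $\rho(P)$, and take $Y=\operatorname{skew}(M^*)/\rho(P)$. Then $\langle Y,M^*\rangle=1$, and optimality makes $Y$ orthogonal to every traceless element of $L_P$.

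(2) For $\lambda\in\mathbb R^P$, write
$$M(\lambda)=\sum\lambda_{tj}v_je_t^T=\sigma e_0p(\lambda)^T+M_1(\lambda),$$
where $p$ and $M_1$ are supported on indices $1,\dots,H$ and do not depend on $\sigma$. Then
$$|\operatorname{skew}M|^2=\sigma^2|p|^2/2+|\operatorname{skew}M_1|^2,\qquad |M|^2=\sigma^2|p|^2+|M_1|^2 .$$
Choose a basis $(\lambda^l)$ that diagonalizes both positive semidefinite forms $|p|^2$ and $|\operatorname{skew}M_1|^2$. This basis does not depend on $\sigma$.

If $\sum_lx_l\lambda^l$ is optimal, then $x_l\operatorname{tr}M(\lambda^l)\ge1/|P|$ for some $l$. The matrix $M=M(\lambda^l)/\operatorname{tr}M(\lambda^l)$ satisfies $|\operatorname{skew}M|^2\le|P|^2\rho(P)$. Its part $M_1$ belongs to a finite list that does not depend on $\sigma$, which gives the bound on $|M|$. ∎

*Proof of Proposition 2.* Part 1 holds because $\operatorname{tr}(v_je_t^T)=\mathbf 1_{j\ge t}$.

For part 2, Lemma 1 shows that $\rho(P)>0$ exactly when a solution exists. Given a skew $Y$, put
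$$\phi(\{u,w\})=v_w^TYv_u-u\qquad(u\le w).$$
Since $v_0,\dots,v_H$ are linearly independent, the values of $\phi$ on two-element sets can be prescribed freely. On singletons, $\phi(\{u\})=-u$.

Substitute $e_t=v_t-v_{t-1}$. In both cases $j\ge t$ and $j<t$, the equation $v_j^TYe_t=\mathbf 1_{j\ge t}$ becomes $\phi(\{j,t\})=\phi(\{j,t-1\})$. So a solution exists exactly when no connected component contains two singletons.

For part 3, let $z=e_1+\dots+e_H$. If $\sigma>0$, then
$$Y=(e_0z^T-ze_0^T)/\sigma\tag{3}$$
is a solution with $|Y|^2=2H/\sigma^2$. This gives the lower bound, which is trivial for $\sigma=0$. If $P$ contains all $(t,H)$, then $M=v_Hz^T/H$ attains it. ∎

## A.3 Proposition 3(a) (Upper Bound)

**Lemma 2.** *For fixed $M\in\mathbb R^{q\times q}$ and $n\ge d$, with high probability*
$$\Big\|\sum_iX_iMX_i^T-\frac nd(\operatorname{tr}M)I\Big\|\le C|M|\sqrt{n/d}.$$

*Proof.* For unit vectors $u,w$, the variable $u^TX_iMX_i^Tw$ has mean $(\operatorname{tr}M)u^Tw/d$. By (F1), its subexponential norm is at most $C|M|/d$. Apply Bernstein's inequality and take a union bound over two $1/4$-nets of the sphere. ∎

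If $n\ge d^2$, the original goals alone force $D=0$ almost surely. Indeed, for independent uniform $x,x'$, the matrix $xx'^T$ almost surely avoids any fixed proper subspace. Hence $d^2$ independent copies span $\mathbb R^{d\times d}$.

We may therefore assume $n\ge C(d+\rho d/\varepsilon)$, with the right side finite. Choose a pattern $P$ in the support with $\rho(P)=\rho$. With high probability it occurs in $n'\ge cn$ episodes. Condition on the patterns.

Take $M$ from Lemma 1(2), and let $T=\sum X_iMX_i^T$, summed over those $n'$ episodes. Every minimizer has $\langle D,T\rangle=0$ by (2). Orthogonality of $W$ gives $\operatorname{sym}D=-D^TD/2$, so
$$\tfrac12\lambda_{\min}(\operatorname{sym}T)\,|D|^2\le-\langle D,\operatorname{sym}T\rangle=\langle D,\operatorname{skew}T\rangle\le|D|\,|\operatorname{skew}T|.\tag{4}$$

Since $n'\ge C(1+\rho)d$, Lemma 2 gives $\lambda_{\min}(\operatorname{sym}T)\ge n'/(2d)$.

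For skew $A$, expanding in pairs of columns shows that $X_iAX_i^T$ is centered and that $\mathbb E|X_iAX_i^T|^2=(1-1/d)|A|^2$. By Markov's inequality, $|\operatorname{skew}T|^2\le Cn'\rho$ with probability at least $0.95$. Then (4) bounds the error of every minimizer by $C\rho d/n'$. This is at most $\varepsilon$ when the constant in part (a) is large enough. ∎

## A.4 The Linearized Fitting Problem

Fix $E$ with $\|E\|\le1$. By (F1), the off-diagonal entries of $X_i^TEX_i$ have subgaussian norm $O(d^{-1/2})$. The same holds for the diagonal entries if $\operatorname{tr}E=0$.

**Lemma 3.** *If $n\le d^2$, then with high probability $\nu(\mathcal A(E))\le C\|E\|$ for all traceless $E$.*

*Proof.* Always $|X_i^TEX_i|\le q\|E\|$. Fix a traceless $E$ with $\|E\|\le1$ and an entry position. The corresponding entries $y_i$ are independent and satisfy $\mathbb Ee^{cdy_i^2}\le2$. Hence
$$\Pr\Big(\sum_iy_i^2>Cd\Big)\le2^ne^{-cCd^2}.$$
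For large $C$, this allows a union bound over all positions and over a $1/2$-net of the traceless operator-norm ball, which has size at most $6^{d^2}$. Since $E\mapsto\nu(\mathcal A(E))$ is a seminorm, its supremum on the ball is at most twice its maximum on the net. ∎

Let $r=\lfloor d/4\rfloor$. We regard $4r\times4r$ matrices as $d\times d$ matrices by padding with zeros. For $B\in\mathbb R^{r\times r}$, set
$$J=\begin{pmatrix}0&I_{2r}\\-I_{2r}&0\end{pmatrix},\qquad 
\iota_\pm(B)=\begin{pmatrix}0&B&0&0\\0&0&0&0\\0&0&0&\pm B\\0&0&0&0\end{pmatrix}.$$
Define the subspaces
$$\mathcal N=\{\iota_+(B)+\iota_+(B)^T\},\qquad \mathcal E=\{\iota_-(B)-\iota_-(B)^T\}.$$
Elements of $\mathcal N$ are symmetric, traceless and commute with $J$. Elements of $\mathcal E$ are skew and anticommute with $J$.

**Lemma 4.** *If $n\le cd^2$, the following holds with high probability. Every tuple $Z$ of symmetric matrices equals $\mathcal A(N)$ for some $N\in\mathcal N$ with $\|N\|\le C\nu(Z)$. Every tuple $Z$ of skew matrices equals $\mathcal A(E)$ for some $E\in\mathcal E$ with $\|E\|\le C\nu(Z)$.*

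*Proof.* It suffices to show, for each sign, that every tuple $Z$ equals $\mathcal A(\iota_\pm(B))$ for some $B$ with $\|B\|\le C\nu(Z)$. Applying this to $Z/2$ gives both statements.

**Step 1: Gaussian columns and duality.** Obtain $X_i$ by normalizing the columns of a matrix $G_i$ with independent $N(0,1/d)$ entries. With high probability all column norms lie in $[1/2,2]$. The resulting entrywise rescaling of tuples changes $\nu$ by a factor of at most $4$. We may therefore work with $G_i$ in place of $X_i$.

Let $G_i^1,\dots,G_i^4$ be the first four blocks of $r$ rows of $G_i$. The adjoint of $B\mapsto(G_i^T\iota_\pm(B)G_i)_i$ is
$$\Phi(\Lambda)=\sum_i\big(G_i^1\Lambda_i(G_i^{2})^T\pm G_i^3\Lambda_i(G_i^{4})^T\big)=G\hat\Lambda G'^T .$$
Here $G,G'$ are independent $r\times2nq$ Gaussian matrices, and
$$\hat\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_n,\pm\Lambda_1,\dots,\pm\Lambda_n).$$

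Let $\nu^*$ be the norm dual to $\nu$. Comparing support functions of convex sets, it suffices to prove
$$\|\Phi(\Lambda)\|_*\ge c\,\nu^*(\Lambda)\quad\text{for all }\Lambda.\tag{5}$$
Since $\iota_\pm(B)$ is traceless, Lemma 3 and duality give, with high probability,
$$\|\Phi(\Lambda)\|_*\le C\nu^*(\Lambda)\quad\text{for all }\Lambda.\tag{6}$$

**Step 2: The bound in expectation.** Fix $\Lambda$, and choose $Z$ with $\nu(Z)\le1$ and $\langle\Lambda,Z\rangle=\nu^*(\Lambda)$. Then $\|\hat Z\|\le1$ and $|\hat Z|^2\le2d$, so (F3) gives $\mathbb E\|\hat ZG'^T\|\le C$. This matrix has rank at most $r$, so a second use of (F3) gives $\mathbb E\|\Phi(Z)\|\le C$.

By Cauchy–Schwarz, and (F4) applied first in $G$ and then in $G'$,
$$2(r/d)^2\nu^*(\Lambda)=\mathbb E\langle\Phi(\Lambda),\Phi(Z)\rangle\le C\,\mathbb E\|\Phi(\Lambda)\|_*\;\mathbb E\|\Phi(Z)\|.$$
Thus $\mathbb E\|\Phi(\Lambda)\|_*\ge c_1\nu^*(\Lambda)$ for a constant $c_1\in(0,1/3]$.

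**Step 3: Concentration for spread-out tuples.** Call a pair $(\Lambda,\Theta)$ *$m$-admissible* if:

- the two tuples are supported on disjoint sets of episodes;
- $\nu^*(\Lambda)\le1$ and $\nu^*(\Theta)\le1$;
- $\max_i|\Theta_i|\le1/m$ and $\sum_i|\Theta_i|^2\le1/m$.

Fix such a pair and $\xi\in(0,1]$. Condition on the episodes supporting $\Lambda$, and let
$$f=\|\Phi(\Lambda)+G\hat\Theta G'^T\|_*.$$
The second summand is symmetrically distributed. By the triangle inequality and Step 2,
$$\mathbb Ef\ge\max\{\|\Phi(\Lambda)\|_*,\ c_1\nu^*(\Theta)\}.$$

The inequality $\|AB\|_*\le|A||B|$ and admissibility give three estimates:

- The function $G'\mapsto\mathbb E_Gf$ is Lipschitz with constant $\mathbb E|G\hat\Theta|\le m^{-1/2}$.
- The function $|\hat\Theta G'^T|$ is $(1/m)$-Lipschitz and has mean at most $m^{-1/2}$. So it exceeds $2m^{-1/2}$ with probability at most $e^{-dm/2}$.
- Outside that event, $f$ is $2m^{-1/2}$-Lipschitz in $G$.

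By (F1), with probability at least $1-3e^{-\xi^2dm/32}$,
$$\|\Phi(\Lambda+\Theta)\|_*\ge\max\{\|\Phi(\Lambda)\|_*,\ c_1\nu^*(\Theta)\}-\xi.\tag{7}$$

**Step 4: Two nets.** Put $m_0=\lceil d^{1/4}\rceil$, and give pairs the norm $\max\{\nu^*(\Lambda),\nu^*(\Theta)\}$. We use (F2) on two families.

- The $d$-admissible pairs contain a $\xi$-net of size at most $(3/\xi)^{2nq^2}$. The failure probability in (7) is $3e^{-\xi^2d^2/32}$. A union bound succeeds if $n\le cd^2$, with $c$ small in terms of $\xi$ and $q$.
- The $m_0$-admissible pairs supported on at most $d$ episodes contain a $\xi$-net of size at most $n^d(3/\xi)^{2dq^2}=e^{O(d\log d)}$. A union bound succeeds because $m_0/\log d\to\infty$.

By (6), with high probability (7) holds on both entire families, with $C\xi$ in place of $\xi$. This $C$ does not depend on $\xi$.

**Step 5: Very sparse tuples.** With high probability, all columns of $G$ and $G'$ have squared norm at least $1/5$, and distinct columns have inner product $O(\sqrt{\log d/d})$. By Gershgorin's theorem, any set of at most $2qm_0$ columns has least singular value at least $1/\sqrt6$. If $\Lambda$ is supported on at most $m_0$ episodes, it follows that
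$$\|\Phi(\Lambda)\|_*\ge\tfrac16\|\hat\Lambda\|_*\ge\tfrac13\sum_i|\Lambda_i|\ge\tfrac13\nu^*(\Lambda).\tag{8}$$

**Step 6: Decomposition.** Let $\nu^*(\Lambda)=1$, and order the episodes by decreasing $|\Lambda_i|$. Write $\Lambda=\Lambda^1+\Lambda^2+\Lambda^3$, where the pieces contain ranks $1$ to $m_0$, ranks $m_0+1$ to $d$, and the remaining ranks. Pieces may be zero. Each has dual norm at most $1$.

Testing against $Z_i=\Lambda_i/|\Lambda_i|$ on the first $d$ ranks shows that their norms sum to at most $1$. Hence $(\Lambda^1,\Lambda^2)$ is $m_0$-admissible, and $|\Lambda^3_i|\le1/d$ for all $i$.

Let $\tau^2=\sum_i|\Lambda_i^3|^2$. If $\tau^2>1/d$, then $Z=\sqrt d\,\Lambda^3/\tau$ would satisfy $\nu(Z)\le1$ and $\langle\Lambda,Z\rangle>1$. So $\tau^2\le1/d$, and $(\Lambda^1+\Lambda^2,\Lambda^3)$ is $d$-admissible.

Applying Step 4 twice and then (8),
$$\|\Phi(\Lambda)\|_*\ge c_1\max_{l}\nu^*(\Lambda^l)-2C\xi\ge c_1/3-2C\xi .$$
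A small constant $\xi$ gives (5). ∎

## A.5 Proposition 5 (Exact Fitting)

Let $\Pi$ be the projection onto the first $4r$ coordinates. We also write $I$ for the tuple of $q\times q$ identity matrices.

All entries of $\mathcal A(J)$ and of $I-\mathcal A(\Pi)$ have subgaussian norm $O(d^{-1/2})$. For the diagonal of the latter, this holds because $I-\Pi$ has rank at most $3$. A union bound and Markov's inequality give, with probability at least $0.95$,
$$\nu(\mathcal A(J))+\nu(I-\mathcal A(\Pi))\le C\big(\sqrt{\log d/d}+\sqrt n/d\big).\tag{9}$$
We work on this event and those of Lemmas 3 and 4. The rest of the proof is deterministic.

**A family of orthogonal matrices.** Let
$$\psi(x)=\sqrt{(1+x)(2-\beta-\beta x)}=\psi_0+\psi_1x+\cdots.$$
This function is analytic and bounded by $2$ on the open unit disc. Its Taylor coefficients are therefore at most $2$ in absolute value, and $\psi_0\in[1,\sqrt2]$.

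Let $\eta\le1/2$. For $E\in\mathcal E$ and $N\in\mathcal N$ with $\|E\|,\|N\|\le\eta$, define on the first $4r$ coordinates
$$V=\exp(JE/2),\qquad W=V\big[I-\beta(I+N)+\sqrt\beta\,J\psi(N)\big]V^T.$$
Let $W$ be the identity on the remaining coordinates.

The matrix $JE$ is skew, so $V$ is orthogonal. The bracket is orthogonal because $J$ commutes with $N$ and
$$(1-\beta(1+x))^2+\beta\psi(x)^2=1.$$
Since $\operatorname{tr}N=0$, we have $\operatorname{tr}(I-W)=4r\beta$.

The commutator of $JE/2$ with $J$ is $E$. Expanding the power series gives
$$W-I=\sqrt\beta\,\big(\psi_0J+\psi_0E+\psi_1JN+\Delta_1\big)-\beta\,\big(\Pi+N+\Delta_2\big).$$
Here $\Delta_1$ is skew, and $\Delta_2=VNV^T-N$ is symmetric and traceless. Both are continuous in $(E,N)$ and have operator norm at most $C\eta^2$, uniformly in $\beta$ and $d$.

**The fixed point.** Given $(E,N)$, consider the following linear equations in $(E',N')\in\mathcal E\times\mathcal N$:
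$$\mathcal A(N')=I-\mathcal A(\Pi)-\mathcal A(\Delta_2(E,N)),$$
$$\mathcal A(\psi_0E'+\psi_1JN')=Y-\psi_0\mathcal A(J)-\mathcal A(\Delta_1(E,N)).$$
Suppose that $\nu(Y)$ and the left side of (9) are at most $\eta^2$. By Lemmas 3 and 4, we can solve first for $N'$ and then for $E'$, with both operator norms at most $C\eta^2$.

Fix $\eta$ so that $C\eta^2\le\eta$. Then take $c$ small and $d$ large enough for the supposition to hold.

Map $(E,N)$ to the set of solutions with $\|E'\|,\|N'\|\le\eta$. This is a correspondence from a compact convex set to itself, with nonempty convex values and closed graph. By Kakutani's theorem it has a fixed point. At that point, $\mathcal A(W-I)=\sqrt\beta\,Y-\beta I$. ∎

## A.6 Proposition 3(b) (Lower Bound)

If $nH\le d/2$, use the reflection example. So assume $n>d/(2H)$, and take $c\le1/(4H)$. Then $n\le cn^*$ forces $\rho>0$. If $\varepsilon=0$, replace it by $\min\{1/2,\rho/d\}$, which leaves $n^*=d^2$ unchanged. Since $cd\le n/2$, we now have
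$$n\le cd^2,\qquad n\le2c\rho d/\varepsilon .$$

Put $\beta=2\varepsilon$. Let $Y(P_i)$ be the solution from Lemma 1(1), and set $Y_i=\sqrt\beta\,Y(P_i)$. Then
$$|Y_i|^2\le2\varepsilon/\rho\le4cd/n\le8cH,\qquad \frac1d\sum_i|Y_i|^2\le4c .$$
For small $c$, Proposition 5 gives, with probability at least $0.9$, an orthogonal $W$ such that
$$X_i^T(W-I)X_i=\beta\,(Y(P_i)-I)\quad\text{for all }i.$$
The right side is orthogonal to $L_{P_i}$, and its entries $(H+1,t)$ vanish for $1\le t\le H$. By (2), $UW$ is a minimizer. Its error is $4r\beta/d>\varepsilon$. ∎

## A.7 Proposition 4 (Leading Constant)

All estimates in this section hold with high probability. Let $\rho=\sigma^2/(2H)$ and $M=v_Hz^T/H$, and let $Y$ be as in (3), so that $\operatorname{skew}M=\rho Y$ and $|Y|^2=1/\rho$. Put
$$\beta=\frac{2\rho d}n=\frac{\sigma^2d}{nH},\qquad S_0=\beta\sum_iX_iYX_i^T .$$
Then $\beta\to0$, and Lemma 2 gives $\|S_0\|=O(\sqrt\beta)$.

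**Estimates for $S_0$.** Write $X_i^TS_0X_i=\beta(Y+\Xi_i)$, where
$$\Xi_i=(X_i^TX_iYX_i^TX_i-Y)+\sum_{l\ne i}X_i^TX_lYX_l^TX_i .$$
The entries of the first term have subgaussian norm $O(d^{-1/2})$. Given $X_i$, the terms of the sum are independent and centered, with entries of subexponential norm $O(1/d)$. Therefore
$$\mathbb E|\Xi_i|^2=O(1/d+n/d^2)=o(1),\qquad \max_i|\Xi_i|=O(\sqrt{n\log d}/d),$$
where the second bound uses Bernstein's inequality. By Markov's inequality, $\sum_i|\Xi_i|^2=o(n)$. Hence
$$\nu(\beta\Xi)=o(\sqrt\beta),\qquad |S_0|^2=\beta^2\sum_i\langle Y+\Xi_i,Y\rangle=(2+o(1))\beta d.\tag{10}$$

**Upper bound.** Apply (4) with $T=\sum_iX_iMX_i^T$. Lemma 2 gives $\lambda_{\min}(\operatorname{sym}T)\ge(1-o(1))n/d$, and $\operatorname{skew}T=nS_0/(2d)$. Thus $|D|\le(1+o(1))|S_0|$. By (10), every minimizer has error at most $(1+o(1))\beta$.

**Lower bound.** For symmetric $Z\in\mathbb R^{q\times q}$, define a skew matrix $\Gamma(Z)$, linear in $Z$, by
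$$\Gamma_{jt}=Z_{jt}\quad(1\le t<j\le H+1),\qquad\Gamma_{0,H+1}=0,$$
$$\Gamma_{0t}=Z_{0t}+\frac1\sigma\Big(Z_{tt}+2\sum_{1\le l<t}Z_{lt}\Big)\quad(1\le t\le H).$$
Substitution shows that $v_j^T(\Gamma(Z)-Z)e_t=0$ for $1\le t\le j\le H$, and that $(\Gamma(Z)-Z)_{H+1,t}=0$ for $1\le t\le H$. Also $\Gamma(I)=Y$. We apply $\Gamma$ to tuples componentwise.

For skew $S$ with $\|S\|\le1/2$, let
$$h(S)=I-(I+S^2)^{1/2}=S^TS/2+O(\|S\|^4).$$
Then $W=I+S-h(S)$ is orthogonal, and $UW$ has error $b=\operatorname{tr}h(S)/d$. By (2), $UW$ is a minimizer whenever
$$\mathcal A(S)=\Gamma(\mathcal A(h(S))).\tag{11}$$

Fix a small $\eta>0$. We look for $S=uS_0+E$ with $|u-1|\le\sqrt\eta$, $E\in\mathcal E$ and $\|E\|\le\eta\sqrt\beta$. Equation (11) holds if $b=u\beta$ and $\mathcal A(E)=F(u,E)$, where
$$F(u,E)=\Gamma\big(\mathcal A(h(S)-bI_d)+b(\mathcal A(I_d)-I)\big)-u\beta\,\Xi .$$

The matrix $h(S)-bI_d$ is traceless, with operator norm $O(\beta)$. The argument for (9), with $n/d^2\to0$, gives $\nu(\mathcal A(I_d)-I)=o(1)$. So Lemma 3 and (10) give $\nu(F(u,E))=o(\sqrt\beta)$, uniformly in $(u,E)$. The tuple $F(u,E)$ is skew. By Lemma 4, there is $E'\in\mathcal E$ with $\mathcal A(E')=F(u,E)$ and $\|E'\|\le\eta\sqrt\beta$.

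Next, (10) and $|E|\le\eta\sqrt{\beta d}$ give $b/\beta=u^2+O(\eta)+o(1)$. Hence
$$u':=2u-b/\beta=1-(u-1)^2+O(\eta)+o(1)$$
satisfies $|u'-1|\le\sqrt\eta$ when $\eta$ is small and $d$ is large.

Map $(u,E)$ to the set of all such pairs $(u',E')$. This correspondence has nonempty convex values and closed graph, so Kakutani's theorem gives a fixed point. There, (11) holds and $b=u\beta\ge(1-\sqrt\eta)\beta$. Since $\eta$ can be arbitrarily small, this matches the upper bound. ∎
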